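# The Price of Linearity in Time-Domain Constrained Control of Undamped Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial design methods meet time-domain constraints by assigning more closed-loop poles than pole placement requires. This paper determines what the surplus poles are worth when a plant with $m$ undamped, nonresonant modes must settle after an impulse with the smallest peak input. In the limit of long settling times, $n\ge 8m$ freely chosen poles lower the peak, relative to using one sinusoid per mode, by a factor of order $\min\{\sqrt m,\ln(n/m)\}$. For $m\to\infty$ and $n$ superpolynomial in $m$, the factor is found asymptotically. It equals $(2/\pi+o(1))\ln n$ as long as $\ln n=o(\sqrt m)$. For large $m$, a linear controller therefore needs $\exp\Theta(\sqrt{m/\eta})$ poles to come within a factor $1+\eta$ of a relay. In the same limit of long settling times, the exponential bounds relaxation saves nothing, whatever the number of poles. A weaker limitation of linear control is proved at finite settling times.

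**Keywords:** Constrained systems; Controller order; Polynomial methods; Oscillators; Sparse trigonometric polynomials.

## 1 Introduction

Linear controllers are attractive for fast motion systems because they need no online optimization. Henrion, Tarbouriech and Kučera [7] showed how to impose time-domain constraints on such controllers by linear matrix inequalities (LMIs), provided that the closed-loop poles are real. With lightly damped plants in mind, Aangenent, Heemels, van de Molengraft, Henrion and Steinbuch [1] admitted complex poles through two relaxations. One bounds each oscillation by its exponential envelope. The other treats the response as a multivariate polynomial. In both papers, all design freedom comes from assigning surplus poles.

This raises the question of how many surplus poles are needed. For a single known disturbance, one expects a linear controller of sufficiently high order to imitate a nonlinear one. That is useful only if the order is moderate. We settle the question for the limiting case of a lightly damped plant, namely a set of undamped oscillators with one actuator.

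Without a restriction on the controller, this plant is well understood. Fedorov and Ovseevich [6] use the long-time shape of its reachable set to construct an asymptotically time-optimal relay feedback. Nonlinear control is also known to outperform linear control of every order against worst-case disturbances [12], which is a different effect from the one studied here. The influence of the order on monotonic tracking is examined in [13]. Adding tones to lower the peak of a signal is known in communications as tone reservation, see [3] for limitations of that technique.

The closest earlier results belong to Banach space theory. Pisier's inequality [11] implies that a bounded function on the discrete cube with $n$ Fourier terms has a linear part of size $O(\ln n)$. Bourgain [5] constructed a function of $m$ variables with $e^{O(\sqrt m)}$ terms and a linear part of size $\sqrt m$. Both facts are explained in [8]. We borrow Pisier's analytic continuation in a smoothing parameter and Bourgain's random selection of terms.

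The contribution is threefold.

- For long settling times, the design problem with arbitrary pole locations is reduced to an extremal problem for sparse trigonometric polynomials.
- That problem is solved beyond the Pisier–Bourgain estimates. We obtain the order of magnitude for all $m$ and $n$, in which $\ln(n/m)$ replaces $\ln n$. For $n$ superpolynomial in $m$, we obtain the sharp constant $2/\pi$ and the whole transition to nonlinear performance.
- A limitation is proved at explicit finite settling times, under a nonresonance condition that rational frequencies can satisfy.

Section 2 reviews pole placement, and Section 3 contains the main results and the reduction. Section 4 solves the polynomial problem, and Section 5 turns its solution into controllers. Finite settling times are treated in Section 6. An example and the conclusions follow in Sections 7 and 8.

We write $\lesssim$ and $\asymp$ for relations that hold up to absolute constants. A subscript indicates a parameter on which the constants may depend.

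## 2 Pole placement for undamped plants

Consider the plant
$$P(s)=\frac{b(s)}{a(s)},\qquad a(s)=\prod_{k=1}^m(s^2+\omega_k^2),$$
where the $\omega_k>0$ are distinct, $b$ is real and coprime with $a$, and $\delta:=2m-\deg b\ge1$. A proper controller $d/c$ in negative feedback gives the closed-loop polynomial $z=ac+bd$. We require $z$ to be Hurwitz with $\deg z\le n$. The Youla–Kučera parameter of [1] then has degree at most $n-4m$.

The loop is at rest until a unit impulse acts at the plant input. The controller output $u$ has Laplace transform $\hat u=-bd/z$, so it solves a linear differential equation of order at most $n$. The complex amplitude of mode $k$, normalized to equal one just after the impulse, is
$$\xi_k(t)=1+\int_0^t e^{-j\omega_k\tau}u(\tau)\,d\tau .$$

Let $\mathcal L\hat u$ collect the Taylor coefficients of $\hat u$ at the roots of $b$, of orders below the multiplicities, together with the coefficients of $s^{-1},\dots,s^{-(\delta-1)}$ at infinity. For real $u$, these amount to $2m-1$ real numbers.

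**Lemma 2.1.** *Let $\hat u=-v/z$ be real and strictly proper, with $z$ Hurwitz and coprime with $b$. If $\mathcal L\hat u=0$ and $\hat u(j\omega_k)=-1$ for all $k$, then $u$ is generated by a proper controller with closed-loop polynomial $z$.*

*Proof.* Both $d=v/b$ and $c=(z-v)/a$ are polynomials, and $ac+bd=z$. Moreover, $\deg d\le\deg z-\delta-\deg b=\deg c$. ∎

## 3 Problem formulation and main results

Fix $\rho\in(0,1)$ and impose the settling constraint
$$|\xi_k(t)|\le\rho\qquad\text{for all }t\ge T,\quad k=1,\dots,m. \tag{1}$$

**Problem 3.1.** Find the infimum $U_n(T)$ of $\|u\|_\infty$ over the controllers of Section 2 that satisfy (1). Compare it with the infimum $U_\infty(T)$ over all measurable inputs that satisfy (1).

The pole locations are free and may depend on $T$. Driving each mode by its own sinusoid takes a peak input of about $2m(1-\rho)/T$. We therefore define the *saving*
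$$G_n(T)=\frac{2m(1-\rho)}{T\,U_n(T)},$$
with $G_n(T)=0$ if no controller exists.

**Assumption 3.1.** For every nonzero $\nu\in\mathbb Z^m$, we have $\langle\nu,\omega\rangle\ne0$ and $b(j\langle\nu,\omega\rangle)\neq0$.

For a given $b$, this holds for almost all $\omega$.

Let $\mathbb E$ denote the mean over the torus $\mathbb T^m$, and put $S(\phi)=\sum_k\cos\phi_k$ and $|\nu|=\sum_k|\nu_k|$. Under Assumption 3.1, Weyl's theorem shows that time averages along $\phi=\omega t$ converge to $\mathbb E$.

Constraint (1) implies $m(1-\rho)\le\|u\|_\infty\int_0^T|S(\omega t)|\,dt$. The relay $u=-U\operatorname{sgn}S(\omega t)$, switched off at time $T$, attains this bound asymptotically. Hence
$$\mathcal G_\infty:=\lim_{T\to\infty}G_\infty(T)=2\,\mathbb E|S|\sim 2\sqrt{m/\pi}\qquad(m\to\infty). \tag{2}$$
This is an instance of the reachable set formula in [6, Theorem 1].

### 3.1 The value of surplus poles

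Let $\mathcal B_\sigma$ be the class of entire functions $g$ that are real on $\mathbb R$ and satisfy $|g(\zeta)|\le e^{\sigma|\operatorname{Im}\zeta|}$. By the Paley–Wiener theorem, these are the real functions bounded by one whose Fourier transform is supported in $[-\sigma,\sigma]$. Bernstein's inequality gives $|g'|\le\sigma$ on $\mathbb R$ [2].

With $Z$ normal of mean $0$ and variance $1/2$, define
$$\Phi(\sigma)=\sup_{g\in\mathcal B_\sigma}2\,\mathbb E[Zg(Z)].$$
Lemma 4.1 shows that $\Phi(\sigma)\sim\sigma$ near zero and that $\Phi(\infty)=2/\sqrt\pi$.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\mathcal G_n$ be either the lower or the upper limit of $G_n(T)$ as $T\to\infty$.*

*(a) For all $m\ge1$ and $n\ge8m$,*
$$\mathcal G_n\asymp_\rho\min\{\sqrt m,\ \ln(n/m)\}\qquad\text{and}\qquad \mathcal G_n\le\tfrac2\pi\ln n+2.4 .$$

*(b) Along any sequence of such plants with $m\to\infty$ and $\ln n/\ln m\to\infty$,*
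$$\mathcal G_n\sim\sqrt m\;\Phi\Big(\frac{2\ln n}{\pi\sqrt m}\Big).$$

**Corollary 3.2.** *Let Assumption 3.1 hold, let $0<\eta\le1$, and let $m\ge m_0(\eta,\rho)$. The least $n$ with $\mathcal G_n\ge\mathcal G_\infty/(1+\eta)$ satisfies $\ln n\asymp\sqrt{m/\eta}$.*

In these statements $T$ tends to infinity first. The next result applies at finite $T$ and does not need Assumption 3.1.

**Theorem 3.3.** *Let $1\le\ell\le m$ be an integer, and suppose that*
$$\Delta:=\min\{|\langle\nu,\omega\rangle|:\nu\in\mathbb Z^m,\ 0<|\nu|\le4\ell\}>0 .$$
*Then, for all $T\ge4\pi\sqrt m/\Delta$ and all $n\ge2m$,*
$$G_\infty(T)\ge\frac{\sqrt m}5,\qquad G_n(T)\le121\sqrt{\frac m\ell}\,\Big\lceil\frac{\ln n}{\ln(16m/\ell)}\Big\rceil .$$

**Remark 3.1.** Let the frequencies be independent and uniform on $[1,2]$. Each of the at most $(2m+1)^{4\ell}$ combinations lies in $(-x,x)$ with probability at most $2x$. So $\Delta\ge(2m+1)^{-4\ell}/200$ with probability at least $0.99$.

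For $\ell\le\sqrt m$ and $n\le m^A$ with $A\ge1$, Theorem 3.3 then gives $U_n/U_\infty\gtrsim\sqrt\ell/A$. For large $m$, controllers of a given polynomial order thus lose any prescribed constant factor already at a settling time polynomial in $m$.

### 3.2 Exponential bounds relaxation

Suppose that the poles are simple, and write
$$u=u_{\rm r}+\sum_i2\operatorname{Re}\big(y_ie^{-(\alpha_i+j\beta_i)t}\big),$$
where $u_{\rm r}$ collects the real poles. The first relaxation of [1] certifies $|u|\le U$ by requiring
$$|u_{\rm r}(t)|+\sum_i2\big(|\operatorname{Re}y_i|+|\operatorname{Im}y_i|\big)e^{-\alpha_it}\le U\qquad(t\ge0). \tag{3}$$

**Proposition 3.4.** *Every design that satisfies (1) and (3) has*
$$\frac{2m(1-\rho)}{TU}\le1+O_\omega(n/T).$$

*Proof.* The function $u_{\rm r}$ is bounded by $U$ and has at most $n$ monotone pieces. Integration by parts bounds its contribution to $\sum_k|\xi_k(T)-1|$ by $O_\omega(nU)$.

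For each $i$, at most one of the $2m$ numbers $\beta_i\pm\omega_k$ has modulus less than half their minimal spacing. Hence pair $i$ contributes at most $|y_i|(T+O_\omega(1))$. At $t=0$, (3) gives $\sum_i|y_i|\le U/2$. Therefore $m(1-\rho)\le UT/2+O_\omega(nU)$. ∎

For long settling times, the relaxation thus forfeits the entire saving of Theorem 3.1.

### 3.3 Reduction to multivariate polynomials

Let $f=\sum_\nu f_\nu e^{j\langle\nu,\phi\rangle}$ be a real trigonometric polynomial on $\mathbb T^m$. Its *terms* are the nonzero coefficients, and its *degree* is the largest $|\nu|$ among them.

**Definition 3.1.** The polynomial $f$ has *saving* $\gamma$ if $f_{e_k}=\gamma/(2m)$ for every unit vector $e_k$. Let $\Gamma(m,n)$ be the supremum of the savings of polynomials with $|f|\le1$ and at most $n$ terms.

We use the Poisson kernel $\Pi_r(x)=\sum_{i\in\mathbb Z}r^{|i|}e^{jix}$, which is positive with mean one for $-1<r<1$.

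In Definition 3.1 it suffices to have $|f_{e_k}|\ge\gamma/(2m)$. Indeed, a translation and a convolution with Poisson kernels then produce equality, without adding terms or increasing $\|f\|_\infty$. We may also arrange $f_0=0$, by passing to $\frac12\big(f(\phi)-f(\phi+(\pi,\dots,\pi))\big)$.

**Proposition 3.5.** *Under Assumption 3.1, $\limsup_{T\to\infty}G_n(T)\le\Gamma(m,n)$.*

*Proof.* Take $T_i\to\infty$ and admissible inputs $u_i$ whose savings tend to the upper limit $G$. Put $v_i=-u_i/\|u_i\|_\infty$. Along a subsequence, all the limits
$$f_\nu=\lim_i\frac1{T_i}\int_0^{T_i}v_i(t)e^{-j\langle\nu,\omega\rangle t}\,dt$$
exist. By Weyl's theorem, $|\sum_\nu f_\nu\overline{F_\nu}|\le\mathbb E|F|$ for every trigonometric polynomial $F$. Hence the $f_\nu$ are the Fourier coefficients of a real function with $|f|\le1$. By (1), $\operatorname{Re}f_{e_k}\ge G/(2m)$.

Choose $h>0$ such that the numbers $e^{jh\langle\nu,\omega\rangle}$, $\nu\in\mathbb Z^m$, are distinct. The translates of $v_i$ span a space of dimension at most $n$. So there are unit vectors $(\kappa_{i0},\dots,\kappa_{in})$ with $\sum_l\kappa_{il}v_i(t+lh)=0$ for all $t\ge0$.

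Along a further subsequence, these vectors converge to a unit vector $\kappa$. Passing to the limit gives
$$f_\nu\sum_{l=0}^n\kappa_le^{jlh\langle\nu,\omega\rangle}=0\qquad\text{for all }\nu .$$
A nonzero polynomial of degree at most $n$ has at most $n$ roots. Thus $f$ has at most $n$ terms. ∎

## 4 Solution of the polynomial problem

### 4.1 Three auxiliary results

**Lemma 4.1.** *The function $\Phi$ is nondecreasing and 1-Lipschitz. It satisfies $\sigma e^{-\sigma^2/4}\le\Phi(\sigma)\le\sigma$, and $2/\sqrt\pi-\Phi(\sigma)\asymp\sigma^{-2}$ for $\sigma\ge1/2$.*

*Proof.* Monotonicity is clear. Gaussian integration by parts gives $2\mathbb E[Zg(Z)]=\mathbb Eg'(Z)$. Bernstein's inequality and the choice $g(x)=\sin\sigma x$ then give the two bounds.

For $\sigma'<\sigma$ and $g\in\mathcal B_\sigma$, the function $g(\sigma'x/\sigma)$ lies in $\mathcal B_{\sigma'}$. It differs from $g(x)$ by at most $(\sigma-\sigma')|x|$. Since $2\mathbb EZ^2=1$, the Lipschitz bound follows.

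For the last claim we may take $g$ odd, and we use
$$2/\sqrt\pi-2\mathbb E[Zg(Z)]=2\mathbb E\big[|Z|\,(1-g(Z)\operatorname{sgn}Z)\big].$$
Since $|g(x)|\le1/2$ for $|x|\le1/(2\sigma)$, this is $\gtrsim\sigma^{-2}$.

Conversely, let $X$ have density proportional to $(\sin(x/4)/x)^4$, and put $g(x)=\mathbb E\operatorname{sgn}(x-X/\sigma)$. Then $g\in\mathcal B_\sigma$ and $1-g(x)\operatorname{sgn}x=\Pr(|X|>\sigma|x|)$. The displayed quantity is therefore $\lesssim\mathbb EX^2/\sigma^2$, and $\mathbb EX^2$ is finite. ∎

**Lemma 4.2.** *Let $p$ be a polynomial with $|p|\le1$ on $[-1,1]$ and $|p|\le M$ on the unit disc, where $M\ge1$. Then*
$$|p(\tanh\zeta)|\le M^{4|\operatorname{Im}\zeta|/\pi}\quad(|\operatorname{Im}\zeta|\le\pi/4),\qquad |p'(0)|\le\tfrac4\pi\ln M+2.4 .$$

*Proof.* The function $\tanh$ maps the strip into the closed disc and $\mathbb R$ into $(-1,1)$. The first bound is therefore the three lines theorem.

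For the second, we follow the classical derivation of interpolation formulas [2]. Choose $\lambda$ with $\sinh(\lambda\pi/4)=M$. Integrate $p(\tanh\zeta)/(\zeta^2\cos\lambda\zeta)$ around the strip, closing the contour where $\lambda\operatorname{Re}\zeta\in\pi\mathbb Z$.

The residue at $0$ is $p'(0)$. The other residues have total modulus at most $\lambda\pi^{-2}\sum_{i\in\mathbb Z}(i+\frac12)^{-2}=\lambda$. On the two boundary lines $|\cos\lambda\zeta|\ge M$, so the integral divided by $2\pi$ has modulus at most $4/\pi$. Hence
$$|p'(0)|\le\tfrac4\pi(\operatorname{arsinh}M+1)\le\tfrac4\pi\big(\ln M+\ln(1+\sqrt2)+1\big)\le\tfrac4\pi\ln M+2.4 .\qquad∎$$

The third lemma is a random selection argument of the kind used in [5].

**Lemma 4.3.** *Let $F$ be real, of degree at most $K\ge1$, with $\sum|F_\nu|\le M$. For $\eta>0$, put $N=\lceil8M^2\eta^{-2}m\ln(15K)\rceil$. There is a real $f$ with at most $2m+2N$ terms, the same coefficients at $\pm e_k$, and $\|f-F\|_\infty\le\eta$.*

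*Proof.* Keep the terms at $\pm e_k$. The remainder is the expectation of $M'\cos(\langle\nu,\phi\rangle+\arg F_\nu)$, where $M'\le M$ and $\nu$ is drawn from the other terms with probability $|F_\nu|/M'$. Replace it by the average of $N$ independent draws.

By Hoeffding's inequality, the error at a given point exceeds $\eta/2$ with probability at most $2(15K)^{-m}$. So some outcome has error at most $\eta/2$ on the whole uniform grid of $(7K)^m$ points. The error has degree at most $K$, and Bernstein's inequality bounds its supremum by twice its maximum on the grid. ∎

### 4.2 Sharp asymptotics

**Theorem 4.4.** *We have $\Gamma(m,n)\le\frac2\pi\ln n+2.4$. If $m\to\infty$ and $\ln n/\ln m\to\infty$, then*
$$\Gamma(m,n)\sim\sqrt m\,\Phi(\sigma_m),\qquad \sigma_m=\frac{2\ln n}{\pi\sqrt m}.$$

*Proof.* Let $f$ have saving $\gamma$, at most $n$ terms, and $|f|\le1$. Put
$$p(r)=\sum_\nu f_\nu r^{|\nu|}=\mathbb E\Big[f\prod_k\Pi_r(\phi_k)\Big].$$
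Then $p'(0)=\gamma$ and $|p|\le1$ on $[-1,1]$. On the unit disc, $|p|\le\sum|f_\nu|\le\sqrt n$ by Parseval's identity. Lemma 4.2 gives the first claim.

For the second claim, we may assume that $\sigma_m\to\sigma\in[0,\infty]$. Put $Z_m=S/\sqrt m$, which converges in law to $Z$.

*Upper bound.* If $\sigma=0$, use the first claim. If $\sigma=\infty$, use $\gamma=2\mathbb E[fS]\le2\mathbb E|S|$.

Otherwise, take a nearly extremal $f$ for each $m$. By Lemma 4.2, the functions $V_m(\zeta)=p(\tanh(\zeta/\sqrt m))$ are bounded by $e^{\sigma_m|\operatorname{Im}\zeta|}$ on strips that exhaust the plane. Along a subsequence, $V_m\to V\in\mathcal B_\sigma$ locally uniformly, and $(f,Z_m)$ converges in law to a pair $(W,Z)$. Define $g$ by $g(Z)=\mathbb E[W\mid Z]$, so that $|g|\le1$.

Fix a real $v$ and put $r=\tanh(v/\sqrt m)$. From
$$\ln\Pi_r(x)=2r\cos x+r^2\cos2x-r^2+O(r^3)$$
we obtain $\sum_k\ln\Pi_r(\phi_k)-(2vZ_m-v^2)\to0$ in probability. The second moment of $\prod_k\Pi_r(\phi_k)$ is $\big((1+r^2)/(1-r^2)\big)^m$, which stays bounded. By uniform integrability,
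$$V(v)=\mathbb E\big[g(Z)e^{2vZ-v^2}\big]=\mathbb E\,g(Z+v).$$

Thus $V$ is the convolution of $g$ with a Gaussian, whose Fourier transform has no zeros. The Fourier transform of $g$ is therefore also supported in $[-\sigma,\sigma]$, and $g$ agrees almost everywhere with a member of $\mathcal B_\sigma$. Consequently,
$$\gamma/\sqrt m=V_m'(0)\to2\mathbb E[Zg(Z)]\le\Phi(\sigma).$$

*Lower bound.* By monotonicity in $n$, it suffices to treat $\sigma<\infty$. Put
$$\sigma'=\frac{2\ln(n/m^6)}{\pi\sqrt m}\sim\sigma_m,\qquad\theta=1-\frac1m .$$
Choose $g\in\mathcal B_{\sigma'}$ with $2\mathbb E[Zg(Z)]\ge\theta\,\Phi(\sigma')$, and define
$$H(r)=g\big(\sqrt m\operatorname{artanh}(\theta r)\big).$$

We have $|H|\le1$ on $[-1,1]$. For $|r|<1/\theta$, we have $|H(r)|\le e^{\pi\sigma'\sqrt m/4}=\sqrt n/m^3$. So the $i$th Taylor coefficient of $H$ has modulus at most $\theta^i\sqrt n/m^3$.

Let $\tilde H$ be the Taylor polynomial of degree $m^2$. Since $\ln n=O(\sqrt m)$, we have $|H-\tilde H|\le1/m$ on $[-1,1]$ for large $m$. The moduli of the Fourier coefficients of $S/m$ sum to one. Hence $F=\tilde H(S/m)$ satisfies
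$$|F|\le1+1/m,\qquad\sum|F_\nu|\le\sqrt n/m^2 .$$

By symmetry, $F$ has saving
$$2\mathbb E[SF]=2\sqrt m\,\mathbb E[Z_mg(Y_m)]+O(m^{-1/2}),\qquad Y_m=\sqrt m\operatorname{artanh}(\theta Z_m/\sqrt m).$$
Couple $Z_m$ and $Z$ so that $Z_m\to Z$ in $L^2$, which is possible because their second moments agree. We have $|Y_m-\theta Z_m|\le|Z_m|^3\operatorname{artanh}(\theta)/m$, and $\mathbb EZ_m^6$ is bounded. So $Y_m\to Z$ in $L^2$ as well.

Subtracting $g(0)$ and using $|g'|\le\sigma'$ gives
$$\mathbb E[Z_mg(Y_m)]=\mathbb E[Zg(Z)]+o(\sigma').$$
By Lemma 4.1, the saving of $F$ is at least $(1-o(1))\sqrt m\,\Phi(\sigma_m)$.

Finally, apply Lemma 4.3 with $\eta=1/m$ and divide by $1+2/m$. The result is bounded by one. It has at most $2m+2\lceil8(n/m)\ln(15m^2)\rceil\le n$ terms for large $m$. ∎

### 4.3 Moderate numbers of terms

The bound $\ln n$ is too weak when $n$ is close to $m$. The correct quantity is the number of terms per mode.

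**Theorem 4.5.** *For all $n\ge2m$, we have $\Gamma(m,n)\asymp\min\{\sqrt m,\ln(n/m)\}$.*

*Proof.* *Lower bound.* Since $\Phi(2/\pi)>1/2$, Theorem 4.4 provides, for every $\mu\ge\mu_0$, a polynomial in $\mu$ variables that is bounded by one, has at most $e^{\sqrt\mu}$ terms, and has saving $\sqrt\mu/2$.

Take $\mu=\min\{m,\lfloor\ln^2(n/m)\rfloor\}$. If $\mu<\mu_0$, then $f=S/m$ suffices. Otherwise, cover the coordinates by $\lceil m/\mu\rceil\le2m/\mu$ blocks of size $\mu$, and average the polynomials of the blocks. The average has at most $me^{\sqrt\mu}\le n$ terms. Each of its coefficients at $e_k$ is at least $(\sqrt\mu/4)/(2m)$.

*Upper bound.* Let $f$ have saving $\gamma>0$, at most $n$ terms, and $|f|\le1$. First, $\gamma\le2\mathbb E|S|\le\sqrt{2m}$.

Put $D=2n/m$. Define the *load* of coordinate $k$ as the sum of $1/|\nu|$ over the terms with $\nu_k\ne0$. The loads sum to at most $n$, so at least $m/2$ of them are at most $D$. Average $f$ over the other coordinates, and call the result $f$ again. Each coordinate now occurs in at most $D\ell$ terms with $|\nu|\le\ell$.

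Let $A_\ell$ be the maximum of $\sum|f_\nu|$ over families of frequencies with $0<|\nu|\le\ell$ and pairwise disjoint supports. Put $B=\max_{\ell\ge1}A_\ell/\ell$. Then $B\ge A_1\ge\gamma/4$.

The support of a term with $0<|\nu|\le\ell$ meets the supports of at most $D\ell^2$ such terms, including itself. A greedy colouring therefore splits these terms into at most $D\ell^2$ families with disjoint supports. Hence
$$\sum_{0<|\nu|\le\ell}|f_\nu|\le D\ell^2A_\ell\le DB\ell^3 . \tag{4}$$

Let the family $(\nu^l)$ attain $A_\ell$, and put
$$p(r)=\mathbb E\Big[f\prod_l\Pi_r\big(\langle\nu^l,\phi\rangle+\arg f_{\nu^l}\big)\Big].$$
The angles $\langle\nu^l,\phi\rangle$ are independent and uniform. So $|p|\le1$ on $[-1,1]$, and $p'(0)=2A_\ell$.

For $i\ge1$, the coefficient of $r^i$ is a sum, with unimodular weights, of distinct coefficients $f_\nu$ with $0<|\nu|\le i\ell$. By (4), its modulus is at most $DB(i\ell)^3$. Since $\sum_i i^32^{-i}=26$, Lemma 4.2 applied to $p(r/2)$ yields
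$$A_\ell\le\tfrac4\pi\ln(1+26DB\ell^3)+2.4 .$$
Dividing by $\ell$ and maximizing gives $B\le\frac4\pi\ln(1+26DB)+4$. Since $D\ge4$, it follows that $\gamma\le4B\lesssim\ln D\lesssim\ln(n/m)$. ∎

## 5 Control design procedure

To turn a polynomial into a controller, we modulate it by a slow envelope. A *profile* is a real function $\psi(\tau)=\sum_{i=1}^I\psi_ie^{-\alpha_i\tau}$, with distinct $\alpha_i>0$, such that
$$\psi(0)=0,\qquad\int_0^\infty\psi=1,\qquad\sup_{\tau\ge1}\Big|\int_\tau^\infty\psi\Big|<\rho .$$

Two choices will be used. The first is $\psi=2\alpha(e^{-\alpha\tau}-e^{-2\alpha\tau})$ with $\alpha=\ln(2/\rho)$, for which $I=2$.

The second achieves $\|\psi\|_\infty<(1-\rho)/(1-\eta)$ for a given $\eta\in(0,1)$, with $I$ depending only on $\rho$ and $\eta$. Start from a continuous, compactly supported function with this bound and the three properties above. Write it as $\lambda H(\lambda)$ with $\lambda=e^{-\tau}$. Approximate $H$ uniformly on $[0,1]$ by a polynomial that vanishes at $1$, and rescale to restore the integral. The strict inequalities persist.

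**Proposition 5.1.** *Under Assumption 3.1, for every profile and every $n\ge2m$,*
$$\liminf_{T\to\infty}G_{(I+2)n}(T)\ge\frac{1-\rho}{\|\psi\|_\infty}\,\Gamma(m,n).$$

*Proof.* Let $f$ have saving $\gamma>0$, at most $n$ terms, $|f|\le1$ and $f_0=0$. The constants below are independent of $T$.

*Step 1: damp the modes.* For $\epsilon\in\mathbb C^m$, put
$$u_1(t)=-\frac1T\,\psi(t/T)\Big[\frac{2m}\gamma f(\omega t)+2\operatorname{Re}\sum_k\epsilon_ke^{j\omega_kt}\Big].$$
Integrating the nonresonant terms by parts gives, uniformly in $t\in[0,\infty]$,
$$\int_0^tu_1(\tau)e^{-j\omega_k\tau}\,d\tau=-(1+\epsilon_k)\int_0^{t/T}\psi+O\Big(\frac{1+\|\epsilon\|}T\Big).$$
The left side is real-affine in $\epsilon$. For large $T$, some $\epsilon=O(1/T)$ therefore gives $\hat u_1(j\omega_k)=-1$ for all $k$.

*Step 2: respect the plant zeros.* The transform $\hat u_1$ is a bounded combination of the functions
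$$\frac1T\sum_i\frac{\psi_i}{s-j\beta+\alpha_i/T},\qquad\beta=\langle\nu,\omega\rangle,\quad f_\nu\ne0 .$$
Since $\sum_i\psi_i=0$, each is $O(T^{-2})$ on compact sets that avoid $j\beta$. By Assumption 3.1, no $j\beta$ is a root of $b$. Cauchy's estimates, on small circles around these roots and on one large circle, give $\mathcal L\hat u_1=O(T^{-2})$.

Fix a real Hurwitz polynomial $z_0$ of degree $4m-1$ that is coprime with $b$. Consider the map $w\mapsto\mathcal L(aw/z_0)$ on real polynomials of degree at most $2m-2$. An element of its kernel is divisible by $b$ and has degree less than $\deg b$, so it is zero. The map is therefore bijective.

Choose $\hat u_2=aw/z_0$ with $\mathcal L(\hat u_1+\hat u_2)=0$. Then $\hat u_2(j\omega_k)=0$, and $u_2$ is $O(T^{-2})$ in both $L^1$ and $L^\infty$.

*Step 3: recover the controller.* For large $T$, Lemma 2.1 applies to $u=u_1+u_2$. The closed-loop poles are the numbers $-\alpha_i/T+j\langle\nu,\omega\rangle$ and the roots of $z_0$. There are at most $In+4m-1\le(I+2)n$ of them.

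We have $\xi_k(t)=\int_{t/T}^\infty\psi+O(1/T)$, so (1) holds for large $T$. Finally, $\|u\|_\infty\le2m\|\psi\|_\infty/(\gamma T)+O(T^{-2})$. ∎

*Proof of Theorem 3.1.* The upper bounds follow from Proposition 3.5 and Theorems 4.4 and 4.5.

The first profile gives $\mathcal G_n\gtrsim_\rho\Gamma(m,\lfloor n/4\rfloor)$, which completes (a).

The second profile gives $\mathcal G_n\ge(1-\eta)\Gamma(m,\lfloor n/(I+2)\rfloor)$. Dividing $n$ by a constant does not change the asymptotics in Theorem 4.4, by Lemma 4.1. Letting $\eta\to0$ proves (b). ∎

*Proof of Corollary 3.2.* By Lemma 4.1, there are absolute constants $\kappa_1,\kappa_2>0$ with
$$\Phi(\kappa_1/\sqrt\eta)<\frac{\Phi(\infty)}{1+\eta}<\Phi(\kappa_2/\sqrt\eta)\qquad(0<\eta\le1).$$
Apply (2) and Theorem 3.1(b) with $\ln n\sim\frac\pi2\kappa_i\sqrt{m/\eta}$, and use that $\mathcal G_n$ is nondecreasing in $n$. ∎

## 6 Finite settling times

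At finite $T$, the poles of $u$ need not lie near the combination frequencies. We therefore replace the number of terms by the rank of a Hankel operator.

*Proof of Theorem 3.3.* Put $h=2\pi/\Delta$, so that $T\ge2h\sqrt m$. If $F$ is a trigonometric polynomial of degree at most $2\ell$, then the frequencies of $F(\omega t)$ are $\Delta$-separated. The Montgomery–Vaughan inequality [10] gives, for every interval $J$,
$$\Big|\int_J|F(\omega t)|^2dt-|J|\,\|F\|_2^2\Big|\le h\|F\|_2^2 , \tag{5}$$
where $\|\cdot\|_2$ is the norm on the torus.

*Arbitrary inputs.* For $x\in\mathbb C^m$, let $F=\operatorname{Re}\sum_kx_ke^{j\phi_k}$. Then $\|F\|_2^2=\|x\|^2/2$ and $\|F\|_4^4\le3\|F\|_2^4$. By (5), the mean of $F^2$ over $[0,T]$ is at least $\frac12\|F\|_2^2$, and the mean of $F^4$ is at most $\frac92\|F\|_2^4$. Hölder's inequality shows that the mean of $|F|$ is at least $\|F\|_2/6$.

The vectors $(\xi_k(T)-1)_k$ reachable with $|u|\le U$ form a compact convex set with support function $U\int_0^T|F(\omega t)|\,dt$. This set thus contains the ball of radius $UT/(6\sqrt2)$. The radius $(1-\rho)\sqrt m$ suffices for (1), with $u=0$ after time $T$. Hence $G_\infty(T)\ge\sqrt m/5$.

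*A truncated Riesz product.* For complex $|r|<1$, put
$$R_r=\prod_k(1+r\cos\phi_k),\qquad Q_r=\prod_k\sqrt{1+r\cos\phi_k}.$$
Let $\tilde R_r$ and $\tilde Q_r$ be their Taylor polynomials of degree $\ell$ in $r$. Both have degree at most $\ell$ in $\phi$.

Put $r_0=\frac14\sqrt{\ell/m}$. For $|r|\le2r_0$,
$$\|R_r\|_2^2=\|Q_r\|_4^4=(1+|r|^2/2)^m\le e^{\ell/8}.$$
For $|r|\le r_0$, Cauchy's estimates then give
$$\|R_r-\tilde R_r\|_2\le2^{-\ell}e^{\ell/16},\qquad\|Q_r-\tilde Q_r\|_4\le2^{-\ell}e^{\ell/32}.$$

Since $R_r=Q_r^2$, it follows that $\|\tilde R_r-\tilde Q_r^2\|_2\le4$. For real $r$ we also have $\|Q_r\|_2=1$, so $\|\tilde Q_r\|_2\le2$. By (5), for $r\in[-r_0,r_0]$, the mean of $|\tilde R_r(\omega t)|$ over any interval of length $T$ is at most $8+4\sqrt2<14$.

*Linear controllers.* Let $u$ satisfy (1) with at most $n$ poles. Put $U=\|u\|_\infty$ and
$$p(r)=\frac1{UhT}\int_0^h\!\!\int_0^Tu(\tau+t)\,\tilde R_r(\omega(\tau+t))\,dt\,d\tau .$$
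This is a polynomial with $|p|\le14$ on $[-r_0,r_0]$.

Equip $[0,h]$ and $[0,T]$ with normalized measure. The kernel $u(\tau+t)/U$ has rank at most $n$ and Hilbert–Schmidt norm at most one. Its trace norm is therefore at most $\sqrt n$.

For $|r|\le1$, the second kernel has the form
$$\sum_\nu(r/2)^{|\nu|}e^{j\langle\nu,\omega\rangle\tau}e^{j\langle\nu,\omega\rangle t},\qquad\nu\in\{-1,0,1\}^m,\quad|\nu|\le\ell .$$
By (5), used on both intervals, its operator norm is at most $2$. Hence $|p|\le2\sqrt n$ on the unit disc.

Let $N=\lceil\ln n/\ln(16m/\ell)\rceil$, so that $r_0^N\le n^{-1/2}$. Truncating $p$ at degree $N$ changes it by less than one on $[-r_0,r_0]$. Bernstein's inequality for algebraic polynomials [4] gives
$$|p'(0)|\le15N/r_0=60N\sqrt{m/\ell}.$$

On the other hand, the coefficient of $r$ in $\tilde R_r$ is $S$. By (5), $\int_0^h|S(\omega t)|\,dt\le h\sqrt m$. Together with (1), this yields
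$$-p'(0)=\frac1{UhT}\int_0^h\sum_k\operatorname{Re}\big(\xi_k(\tau)-\xi_k(\tau+T)\big)\,d\tau\ge\frac{m(1-\rho)}{UT}-\frac{h\sqrt m}T .$$
Since $h\sqrt m/T\le1/2$, we conclude that $G_n(T)\le1+120N\sqrt{m/\ell}$. ∎

## 7 Example

Consider first $P=1/(s^2+1)$. The familiar third-harmonic waveform $f=\frac2{\sqrt3}(\cos\phi-\frac16\cos3\phi)$ is bounded by one and has saving $2/\sqrt3\approx1.155$. The relay has saving $4/\pi\approx1.273$. With the first profile, the procedure of Section 5 uses eleven poles for this waveform and seven for $f=\cos\phi$. For long settling times, the four extra poles lower the peak input by about $13\%$.

Now take $m=1000$ under Assumption 3.1. Hölder's inequality and (2) give $\mathcal G_\infty\ge\sqrt{2m/3}>25.8$. By Theorem 3.1(a), one million poles give a saving below $11.2$, and hence need more than twice the peak input of the relay. Reaching a saving of $25.8$ takes more than $10^{15}$ poles.

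## 8 Conclusions

For undamped, nonresonant plants and long settling times, surplus closed-loop poles reduce the peak input only logarithmically in their number. Matching a relay within a constant factor takes an order exponential in $\sqrt m$, and such an order suffices. The limitation holds for every linear design, so no improvement of the LMI machinery can remove it. The exponential bounds relaxation loses even the logarithmic saving.

Three questions remain open here. The constant $2/\pi$ has been shown to be attained only for $n$ superpolynomial in $m$. Theorem 3.3 has large constants and is not claimed to be sharp in $T$. Plants with positive damping or with low-order resonances are not covered by Theorems 3.1 and 3.3.
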